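\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{geometry,lmodern,amsmath,amssymb,amsthm}
\usepackage[algosection,ruled,noend]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\swapnumbers
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bmwb}{\textnormal{\textsc{bmwb}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\title{Short proofs for the adjacency-based computation of
extreme-supported non-dominated points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachtler, Fritz, and Ruzika showed that a walk between adjacent solutions finds
all extreme-supported non-dominated points of a bi-objective combinatorial
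problem if the adjacency relation satisfies a local condition. For matroid
bases, they verified this condition, proved that the walk has polynomial length,
and gave a second, faster algorithm.

We give short proofs of these results, for the same algorithms and without
assuming general position. The generic algorithm is handled by one invariant,
the length of the walk by a sum of indices, and the faster algorithm by one
lemma on the Greedy algorithm. For a matroid of rank $r$ on $m$ elements, the
simpler argument also improves the bound on the length of the walk from
$\bigO(m^2)$ to $r(m-r)$, which is tight.
\end{abstract}

\section{Introduction}

A problem with two objectives usually has no solution that is best in both. A
common response is to minimise a weighted sum of the objectives. As the weights
vary, an optimum can always be found among the extreme-supported non-dominated
points $Y_{ESN}$, so it is natural to ask for one solution for each of them.

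The standard method for this task is dichotomic search~\cite{AN79}, which solves
a sequence of weighted-sum problems. In linear programming one can instead pivot
from one solution to the next, using the parametric Simplex
algorithm~\cite{GS55}. For matroids, Ehrgott~\cite{Ehr96} proved that single
exchanges connect the supported efficient bases, which suggests a similar walk.

Bachtler, Fritz, and Ruzika~\cite{BFR26} formulated such a walk for arbitrary
finite problems. Their main result has three parts. In stating them, we write
$m$ for the size of a matroid, $r$ for its rank, and $T$ for the time taken by an
independence test.
\begin{itemize}
\item Under a local condition on the adjacency relation, the walk visits only
supported efficient solutions and finds all of $Y_{ESN}$
\cite[Theorem~3.8]{BFR26}.
\item Single exchanges in a matroid satisfy this condition. The walk then takes
$\bigO(m^2)$ steps and $\bigO(m^3rT)$ time
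\cite[Theorems~4.1 and~4.4, Corollary~4.5]{BFR26}.
\item An algorithm tailored to matroids finds all of $Y_{ESN}$ in
$\bigO(m^2(\log m+T))$ time and returns only extreme-supported bases
\cite[Theorems~5.9 and~5.10]{BFR26}.
\end{itemize}
They prove the first part by describing weight set components through slopes,
analysing an auxiliary global algorithm, and showing that the walk simulates it.
The second uses Brualdi's symmetric exchange theorem and an injection between
sets of remaining exchanges. The third rests on an observation and four lemmas,
which involve matroid minors, transpositions of orderings, and convex
combinations. We know of no other proof of these results.

Short arguments are known for related matroid algorithms. One can run the Greedy
algorithm afresh whenever the order of the element weights changes~\cite{HR25},
which costs an extra factor of~$m$. One can also test a single exchange whenever
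two weights become equal. This method is described in \cite[Section~2]{HBRS23},
where simultaneous equalities are excluded by perturbation. The tailored
algorithm processes all simultaneous equalities in one batch, and this is the
step that needs a proof.

Our approach is to regard each solution as a line, namely its weighted-sum value
as a function of one parameter. For both algorithms we show that the $k$th
solution is optimal on the $k$th interval of a subdivision of the parameter
range. For the walk, this holds because a lowest line stays lowest until a line
of smaller slope meets it. For the tailored algorithm, it holds because the
Greedy decision on an element depends only on the \emph{set} of earlier elements.
A batch is therefore no harder than a single exchange. Finally, the length of
the walk can be bounded without looking at the parameter or the second objective.

The ingredients are classical, and our contribution is to show that they
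suffice. The invariant for the walk is that of the parametric Simplex
algorithm~\cite{GS55}, and Lemma~\ref{lem:cover} is a form of the weight set
decomposition~\cite{PGE10,Bac26}. The comparison of sorted bases in
Theorem~\ref{thm:condition} is the argument of Rado~\cite{Rad57} and
Gale~\cite{Gal68}. The description of the Greedy basis by ranks is due to
Edmonds~\cite{Edm70}, and ranks of sets of lighter elements are used to count
breakpoints in \cite[Theorem~3.9]{HBRS23}. The idea of bounding an improving
sequence by replacing costs with their positions in a sorted list is known from
congestion games~\cite{IMNSS05,ARV08}.

\paragraph{Contributions and outline.}
Section~\ref{sec:prelims} fixes the notation and proves the lemma on intervals
shared by both algorithms. Sections~\ref{sec:generic}, \ref{sec:matroid},
and~\ref{sec:tailored} prove the three parts above in turn. In the second part we
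obtain the sharper bounds of $r(m-r)$ steps and $\bigO(m^2r^2T)$ time. We use two
textbook facts without proof: the vertices of a polyhedron are the unique
minimisers of linear functions, and the Greedy algorithm finds a minimum weight
basis. The side results of~\cite{BFR26} on connectivity and linear programs are
not treated.

\section{Preliminaries}
\label{sec:prelims}

We collect what we need about bi-objective problems, matroids, and adjacency, in
this order.

\subsection{Bi-objective optimisation}

Let $X$ be a finite non-empty set on which $f=(f_1,f_2)\colon X\to\RR^2$ is to be
minimised. For $t\ge0$, which we think of as time, let
\[
w_t(x):=f_2(x)+t f_1(x),
\]
and let $X_t$ be the set of minimisers of $w_t$. Up to a positive factor, $w_t$
is the weighted sum $\lambda f_1+(1-\lambda)f_2$ of~\cite{BFR26} with
$\lambda=t/(1+t)$, so $t>0$ corresponds to $\lambda\in(0,1)$. We call $x$
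\emph{optimal on} an interval if $x\in X_t$ for every finite $t$ in it. A
solution is \emph{lexicographically optimal} if it minimises $f_2$ and, subject
to this, $f_1$. As $X$ is finite, such a solution is optimal on $[0,\varepsilon]$
for some $\varepsilon>0$.

The \emph{supported efficient} solutions form the set
$X_{SE}:=\bigcup_{t>0}X_t$. The set $Y_{ESN}$ of \emph{extreme-supported
non-dominated points} consists of the vertices of $Q:=\conv f(X)+\RR^2_{\ge0}$,
and $X_{ESE}:=f^{-1}(Y_{ESN})$. Since $Q$ is closed under increasing either
coordinate, a linear function with a unique minimiser on $Q$ has two positive
coefficients. We may scale it to $y_2+ty_1$ with $t>0$, and the minimisers of
this function on $Q$ form the set $\conv f(X_t)$. Hence
\begin{equation}
\label{eq:vertex}
y\in Y_{ESN}\iff f(X_t)=\{y\}\text{ for some }t>0.
\end{equation}

\begin{lemma}
\label{lem:cover}
Let $0=t_0\le\dots\le t_l<t_{l+1}=\infty$, and let $x^k$ be optimal on
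$[t_k,t_{k+1}]$ for $k=0,\dots,l$. Then $Y_{ESN}=\{f(x^k): t_k<t_{k+1}\}$.
\end{lemma}
\begin{proof}
Given $y\in Y_{ESN}$, take $t$ from~\eqref{eq:vertex} and $k$ with
$t_k<t\le t_{k+1}$. Then $f(x^k)=y$. Conversely, let $t_k<t<t_{k+1}$ and
$x\in X_t$. The affine function $u\mapsto w_u(x)-w_u(x^k)$ is non-negative around
$t$ and zero at $t$, so it is identically zero. Thus $f(x)=f(x^k)$,
and~\eqref{eq:vertex} gives $f(x^k)\in Y_{ESN}$.
\end{proof}

\subsection{Matroids and Greedy bases}

A \emph{matroid} consists of a finite set $E$ and a non-empty family of
\emph{independent} subsets that is closed under taking subsets and allows
\emph{augmentation}: if $I$ and $J$ are independent and $|I|<|J|$, then $I+e$ is
independent for some $e\in J\setminus I$. Consequently, the maximal independent
subsets of a set $A\subseteq E$ all have the same size, denoted by $\rank(A)$.
Those of $E$ are the \emph{bases}. We put $m:=|E|$ and $r:=\rank(E)$, and assume
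$r\ge1$. An independence test takes time $T\ge1$, and arithmetic operations and
comparisons take constant time.

Given a total ordering $\prec$ of $E$, the Greedy algorithm starts with the empty
set, scans $E$ in this order, and adds every element that keeps the current set
independent. We denote the result by $G(\prec)$.

\begin{theorem}[{\cite[Section~1.8]{Oxl11}}]
\label{thm:greedy}
If $w\colon E\to\RR$ satisfies $w(e)\le w(e')$ whenever $e\prec e'$, then
$G(\prec)$ is a basis of minimum total weight with respect to $w$.
\end{theorem}

In the \emph{bi-objective minimum weight basis problem} (\bmwb), $X$ is the set
of bases and $f_i(B)=\sum_{e\in B}c_i(e)$ for given costs
$c_1,c_2\colon E\to\RR$. Then $w_t(B)$ is the sum over $e\in B$ of the weights
$w_t(e):=c_2(e)+tc_1(e)$.

\subsection{The condition on adjacency}

An adjacency relation is given by a digraph with vertex set $X$. Let
$X^<(x):=\{x'\in X: f_1(x')<f_1(x)\}$, and let $N^<(x)$ be the set of successors
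of $x$ that lie in $X^<(x)$. The condition of~\cite{BFR26} is that, for all $t>0$
and $x\in X_t$,
\begin{equation}
\label{eq:A}
X^<(x)\cap X_t\ne\varnothing\implies N^<(x)\cap X_t\ne\varnothing.\tag{A}
\end{equation}
In \bmwb, the successors of a basis $B$ are the bases $B-b+e$ with $b\in B$ and
$e\notin B$.

\section{The generic algorithm}
\label{sec:generic}

For $x'\in X^<(x)$, the lines of $x$ and $x'$ meet at the time
\[
\tau(x,x'):=\frac{f_2(x')-f_2(x)}{f_1(x)-f_1(x')},
\]
and $x'$ is better exactly after this time, since
\begin{equation}
\label{eq:lines}
w_u(x')-w_u(x)=\bigl(f_1(x)-f_1(x')\bigr)\bigl(\tau(x,x')-u\bigr).
\end{equation}
Algorithm~\ref{alg:walk} moves to a successor whose meeting time is earliest,
breaking ties arbitrarily. The segment between $f(x)$ and $f(x')$ has slope
$-\tau(x,x')$, so this is the maximum slope rule of \cite[Algorithm~3.2]{BFR26}.

\begin{algorithm}[ht]
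$x^0\leftarrow$ a lexicographically optimal solution, $t_0\leftarrow0$,
$k\leftarrow0$\;
\While{$N^<(x^k)\ne\varnothing$}{
  Choose $x^{k+1}\in N^<(x^k)$ with $\tau(x^k,x^{k+1})$ minimum\;
  $t_{k+1}\leftarrow\tau(x^k,x^{k+1})$, $k\leftarrow k+1$\;
}
$l\leftarrow k$, $t_{l+1}\leftarrow\infty$\;
\Return{$S=\{x^0,\dots,x^l\}$}
\caption{The adjacency-based algorithm of Bachtler, Fritz, and Ruzika.}
\label{alg:walk}
\end{algorithm}

\begin{theorem}
\label{thm:generic}
If \eqref{eq:A} holds, then Algorithm~\ref{alg:walk} returns a set
$S\subseteq X_{SE}$ with $Y_{ESN}\subseteq f(S)$. More precisely,
$Y_{ESN}=\{f(x^k): t_k<t_{k+1}\}$.
\end{theorem}
\begin{proof}
The algorithm terminates because $f_1$ decreases in every step. Suppose that the
current solution $x$ lies in $X_t$ with $t>0$, and let
$t':=\min\{\tau(x,x'): x'\in X^<(x)\}$, where $\min\varnothing=\infty$.
By~\eqref{eq:lines}, we have $t\le t'$, and no $x'\in X^<(x)$ is better than $x$
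at a time $u\le t'$. No other $x'$ is better at a time $u\ge t$, since
$w_u(x')-w_u(x)$ is non-negative at $t$ and non-decreasing in $u$. So $x$ is
optimal on $[t,t']$.

If $t'=\infty$, the algorithm stops. Otherwise, by~\eqref{eq:lines}, the
solutions attaining the minimum $t'$ are exactly those in $X^<(x)\cap X_{t'}$.
By~\eqref{eq:A}, one of them is a successor of $x$. The algorithm therefore
records the time $t'$ and moves to a solution in $X_{t'}$.

As $x^0$ is optimal on some $[0,\varepsilon]$, induction shows that
$0<t_1\le\dots\le t_{l+1}$ and that each $x^k$ is optimal on $[t_k,t_{k+1}]$.
Thus $S\subseteq X_{SE}$, and Lemma~\ref{lem:cover} gives the rest.
\end{proof}

The global algorithm of \cite[Theorem~3.6]{BFR26} is the special case of a
complete digraph. We also obtain the weight set decomposition:
by~\eqref{eq:lines}, the solution $x^k$ loses to $x^{k-1}$ before $t_k$ and to
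$x^{k+1}$ after $t_{k+1}$, so it is optimal precisely on $[t_k,t_{k+1}]$.

\begin{remark}
As in \cite[Corollary~3.7]{BFR26}, the walk may start at any $x^0\in X_{t_0}$
with $t_0>0$. The same induction shows that $S\subseteq X_{SE}$ and that $S$
meets $X_t$ for every $t\ge t_0$. If $y\in Y_{ESN}\setminus f(S)$, then the time
$t$ in~\eqref{eq:vertex} is therefore less than $t_0$. The affine function
$u\mapsto y_2+uy_1-w_u(x^0)$ is negative at $t$ and non-negative at $t_0$, hence
negative at $0$. So $f(S)$ contains every $y\in Y_{ESN}$ with $y_2\ge f_2(x^0)$.
\end{remark}

\section{The adjacency-based algorithm for \bmwb}
\label{sec:matroid}

We now turn to matroids. We first check~\eqref{eq:A} and then count the steps of
the walk.

\subsection{Verifying the condition}

Augmentation is the only matroid property needed here.

\begin{theorem}
\label{thm:condition}
Condition~\eqref{eq:A} holds for \bmwb. Hence Algorithm~\ref{alg:walk} is correct
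for this problem.
\end{theorem}
\begin{proof}
Let $B,B'\in X_t$ with $f_1(B')<f_1(B)$. Give each element the key
$\kappa(e):=(w_t(e),c_1(e))$ and compare keys lexicographically. List $B$ as
$b_1,\dots,b_r$ and $B'$ as $b'_1,\dots,b'_r$ by non-decreasing key. The keys of
$B'$ have the smaller sum, so $\kappa(b'_i)<\kappa(b_i)$ for some $i$.

Augment $\{b_1,\dots,b_{i-1}\}$ by an element $e$ of $\{b'_1,\dots,b'_i\}$. Then
$\kappa(e)<\kappa(b_j)$ for all $j\ge i$, so $e\notin B$. Augmenting further from
$B$ yields a basis $B-b_j+e$ with $j\ge i$. As $B$ is optimal,
$w_t(e)\ge w_t(b_j)$. Therefore $\kappa(e)<\kappa(b_j)$ means that
$w_t(e)=w_t(b_j)$ and $c_1(e)<c_1(b_j)$, that is, $B-b_j+e\in N^<(B)\cap X_t$.
\end{proof}

\subsection{Bounding the running time}

The following bound does not depend on how the successor in $N^<(B)$ is chosen.

\begin{theorem}
\label{thm:steps}
For \bmwb, Algorithm~\ref{alg:walk} makes at most $r(m-r)$ steps and can be
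implemented in $\bigO(m^2r^2T)$ time.
\end{theorem}
\begin{proof}
Number the elements $1,\dots,m$ by non-decreasing $c_1$. Each step replaces an
element by one of strictly smaller $c_1$-value, so it lowers the sum of the
numbers in the basis. This sum lies between $1+\dots+r$ and $(m-r+1)+\dots+m$,
and these values differ by $r(m-r)$.

The Greedy algorithm finds the first basis in $\bigO(m(\log m+T))$ time, after
sorting by $(c_2,c_1)$. At each of the at most $r(m-r)+1$ bases visited, we test
the $r(m-r)$ possible exchanges.
\end{proof}

The bound on the steps is attained by the longest monotone paths of the
hypersimplex, for which we refer to \cite[Section~5.2]{Pou24}.

\begin{example}
Let the bases be all $r$-subsets of $\{1,\dots,m\}$, with $c_1(i)=i$ and
$c_2(i)=-i$. The walk starts at $\{m-r+1,\dots,m\}$. All meeting times equal $1$,
so every exchange that lowers $f_1$ may be chosen. Until the basis is
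$\{1,\dots,r\}$, some element $i$ can be replaced by $i-1$. Always doing so takes
exactly $r(m-r)$ steps.
\end{example}

\section{The algorithm tailored to \bmwb}
\label{sec:tailored}

Two elements \emph{cross at} $t>0$ if their cost vectors differ and their weights
$w_t$ agree. A pair crosses at most once, and it does so exactly if one element
is strictly cheaper in $c_1$ and the other in $c_2$. In this section,
$t_1<\dots<t_l$ are the crossing times, $t_0:=0$, and $t_{l+1}:=\infty$. Let
$E_k$ be the set of elements that cross some element at $t_k$.

Algorithm~\ref{alg:sweep} is \cite[Algorithm~5.1]{BFR26} in this notation. As in
that paper, elements with identical cost vectors are always taken in one fixed
order, and $B^0$ is computed greedily. Remark~\ref{rem:ties} removes both
conventions.

\begin{algorithm}[ht]
$B^0\leftarrow$ the Greedy basis for the lexicographic ordering by $(c_2,c_1)$\;
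\For{$k=1,\dots,l$}{
  $B^k\leftarrow B^{k-1}\setminus E_k$\;
  \For{$e\in E_k$ \textnormal{in lexicographically non-decreasing order of}
  $(w_{t_k}(e),c_1(e))$}{
    \lIf{$B^k+e$ \textnormal{is independent}}{$B^k\leftarrow B^k+e$}
  }
}
\Return{$S=\{B^0,\dots,B^l\}$}
\caption{The matroid algorithm of Bachtler, Fritz, and Ruzika.}
\label{alg:sweep}
\end{algorithm}

\subsection{Correctness of Algorithm~\ref{alg:sweep}}

One round of the algorithm is explained by a lemma that does not mention costs.

\begin{lemma}
\label{lem:repair}
Let $F\subseteq E$, and let $\prec$ and $\prec'$ be total orderings of $E$ that
agree on every pair not contained in $F$. Start with $G(\prec')\setminus F$, scan
$F$ in the order $\prec$, and add every element that keeps the set independent.
Then the result is $G(\prec)$.
\end{lemma}
\begin{proof}
Write $G:=G(\prec)$ and $P_e:=\{e'\in E: e'\prec e\}$. When the Greedy algorithm
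reaches $e$, it holds $G\cap P_e$, a maximal independent subset of $P_e$. It
rejects $e$ exactly if this set is also a maximal independent subset of $P_e+e$.
Thus
\[
e\in G\iff\rank(P_e+e)>\rank(P_e),
\]
and likewise for $\prec'$. An element outside $F$ has the same set of
predecessors in both orderings. Hence the scan starts with
$G(\prec')\setminus F=G\setminus F$.

Suppose that the scan reaches $e\in F$ and has agreed with $G$ so far. Its
current set $I$ then satisfies $G\cap P_e\subseteq I\subseteq G$. If $e\in G$,
then $I+e\subseteq G$ is independent. If $e\notin G$, then $I+e$ contains the
dependent set $(G\cap P_e)+e$. So the scan agrees with $G$ on $e$ as well.
\end{proof}

\begin{theorem}
\label{thm:sweep}
Algorithm~\ref{alg:sweep} returns a set $S\subseteq X_{ESE}$ with
$f(S)=Y_{ESN}$.
\end{theorem}
\begin{proof}
No pair crosses in $(t_k,t_{k+1})$, so sorting $E$ by $w_t$ gives the same
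ordering $\prec_k$ for all $t$ in this interval. Since
$w_{t_k+\varepsilon}=w_{t_k}+\varepsilon c_1$, it is the lexicographic ordering
by $(w_{t_k},c_1)$. In particular, $B^0=G(\prec_0)$. The orderings $\prec_{k-1}$
and $\prec_k$ differ only on pairs that cross at $t_k$, and these lie in $E_k$.
Lemma~\ref{lem:repair} and induction give $B^k=G(\prec_k)$ for all $k$. By
Theorem~\ref{thm:greedy} and continuity, $B^k$ is optimal on $[t_k,t_{k+1}]$. All
these intervals have positive length, so Lemma~\ref{lem:cover} yields
$f(S)=Y_{ESN}$.
\end{proof}

\begin{remark}
\label{rem:ties}
The theorem also holds if $B^0$ is any lexicographically optimal basis and each
round breaks ties arbitrarily. Call two elements \emph{twins} if their cost
vectors are identical. We only have to choose the order of twins in each
$\prec_k$ suitably.

In $\prec_0$, put the members of $B^0$ first among twins. Take $t\in(0,t_1)$ with
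$B^0\in X_t$ and lower $w_t$ by a small constant on the elements of $B^0$. Then
$\prec_0$ still sorts the weights and $B^0$ is the only minimum weight basis, so
$B^0=G(\prec_0)$. For $k\ge1$, two twins are either both in $E_k$ or both outside
it. Let $\prec_k$ order them as round $k$ does in the first case, and as
$\prec_{k-1}$ does in the second. The proof then applies unchanged.
\end{remark}

\subsection{Running time of Algorithm~\ref{alg:sweep}}

The running time follows from the same count as in~\cite{BFR26}. We update one
basis in place and record each $B^k$ by its difference from $B^{k-1}$.

\begin{theorem}
Algorithm~\ref{alg:sweep} needs at most $m^2$ independence tests and
$\bigO(m^2(\log m+T))$ time.
\end{theorem}
\begin{proof}
At most $\binom m2$ pairs cross. Sorting them by crossing time yields all $t_k$
and $E_k$ in $\bigO(m^2\log m)$ time, and $\sum_k|E_k|\le m(m-1)$. The algorithm
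sorts and scans each of $E,E_1,\dots,E_l$ once. These sets have total size at
most $m^2$, and each scanned element needs one test.
\end{proof}

\section{Conclusion and outlook}

Both algorithms of~\cite{BFR26} are correct for the same reason: their solutions
are optimal on consecutive intervals that cover all weights. Proving this
directly removes the need for an auxiliary algorithm, for minors, and for a
separate analysis of the optimal bases at a crossing time. In addition,
augmentation replaces symmetric exchange, and a sum of indices gives the exact
worst-case length of the walk.

Lemma~\ref{lem:repair} concerns orderings only, so it is equally valid with more
than two objectives. It would be interesting to see how much it saves when the
cells of a multi-parametric problem are traversed, in place of the separate
Greedy runs in~\cite{HR25}.

\end{document}
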